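\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\phi}{\varphi}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Res}{Res}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{The law of a compounded count vector determines its recursion, except on curves of genus one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider counts $X_1,\dots,X_N$, each equal to an independent initial term plus compound sums indexed by the other counts. If the dependence is acyclic, they form the sample path of a recursively compounded process. In general they are the total progeny of a multitype branching process. We find all pairs of such recursions that give the same law. The graph is arbitrary, and so are the distributions, apart from a non-degeneracy condition at zero.

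The law determines the recursion unless some block of types is parametrised by a curve of genus one. The known ambiguities of acyclic models come from singular curves. Smooth curves also occur: for every $N\geq2$, elliptic functions give a law with exactly two recursions. The proof uses the uncoupling of the saddlepoint equations to turn equality in law into a residue theorem.
\end{abstract}

\section{Introduction}

For a random vector $X$ with cumulant generating function (CGF) $K$, the saddlepoint $\hat s$ at a value $x$ solves
\begin{equation}\label{SE}
K'(\hat s)=x.
\end{equation}
This is a system of coupled equations, one for each coordinate. Goodman \cite{Goodman} showed that it uncouples when $X$ is the sample path of a \emph{recursively compounded process}. For scalar counts, such a process has the form
\begin{equation}\label{Acyclic}
X_j=\xi_j+\sum_{i<j}\sum_{k=1}^{X_i}Y_{ij}^{(k)},\qquad j=1,\dots,N,
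\end{equation}
where all the $\xi_j$ and $Y_{ij}^{(k)}$ are independent, and the $Y_{ij}^{(k)}$ are copies of $Y_{ij}$. A change of variables turns \eqref{SE} into $N$ univariate equations, and the saddlepoint approximation becomes a product with one factor for each step.

The product depends only on the law of $X$, whereas the factors depend on the recursion. This raises the question of when one law can have two recursions. The change of variables does not need the restriction $i<j$, so we allow feedback between the counts. Here is a simple case.

\begin{example}[Alternating chains]\label{ex:Chains}
Start with independent Poisson$(a)$ and Poisson$(b)$ numbers of individuals of types 1 and 2. An individual of type 1 has one child of type 2 with probability $\alpha$, and otherwise no children. An individual of type 2 likewise has one child of type 1 with probability $\beta$. Let $X_j$ count all individuals of type $j$ that ever live.

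Each founder starts an alternating chain. For $k\geq0$, the numbers of chains with compositions $(k+1,k)$, $(k,k+1)$ and $(k+1,k+1)$ are independent Poisson variables, whose means are $(\alpha\beta)^k$ times
\[
a(1-\alpha),\qquad b(1-\beta),\qquad a\alpha(1-\beta)+b\beta(1-\alpha),
\]
respectively. Hence $(a,b,\alpha,\beta)=(4,3,\frac12,\frac13)$ and $(3,4,\frac13,\frac12)$ give the same law for $(X_1,X_2)$.

We will see that this coincidence is the residue theorem on a degenerate elliptic curve, and that every coincidence between two such recursions has an explanation of the same kind.
\end{example}

\section{Main result}

\subsection{Mechanisms and their profiles}

\begin{definition}\label{d:Mechanism}
A \emph{mechanism} consists of laws on $\Z_+$ for variables $\xi_j$ and $Y_{ij}$, where $1\leq i,j\leq N$ and $i\neq j$, such that
\begin{equation}\label{Nondeg}
\P(\xi_j=0)>0,\qquad \P(\xi_j=1)>0,\qquad \P(Y_{ij}=0)>0.
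\end{equation}
There are $\xi_j$ founders of type $j$. The number of type $j$ children of each type $i$ individual is a copy of $Y_{ij}$. All these numbers are independent. The \emph{total} $X=(X_1,\dots,X_N)$ counts the individuals of each type over all generations, and we require it to be almost surely finite.
\end{definition}

The successive generations form a vector-valued recursively compounded process, and $X$ is the sum of its path. If $Y_{ij}=0$ for all $i>j$, then $X$ is itself the process \eqref{Acyclic}. Children of the parent's own type are left out because they cannot be detected: regarding each individual's same-type line of descendants as its siblings does not change $X$.

Write $A_j$ and $G_{ij}$ for the probability generating functions of $\xi_j$ and $Y_{ij}$. By \eqref{Nondeg}, $u=\log(A_j(w)/A_j(0))$ is an analytic coordinate near $w=0$.

\begin{definition}\label{d:Profile}
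The \emph{profile} of a mechanism is the matrix $\phi$ whose $j$th column $\phi_j$ is given, in this coordinate, by
\begin{equation}\label{Profile}
\phi_{jj}(u)=\frac{d}{du}\log w,\qquad \phi_{ij}(u)=-\frac{d}{du}\log G_{ij}(w)\quad(i\neq j).
\end{equation}
\end{definition}

Thus
\begin{equation}\label{Shape}
\phi_{jj}(u)-1/u\ \text{ and }\ \phi_{ij}(u),\ i\neq j,\ \text{ are real power series convergent near }0.
\end{equation}
The column $\phi_j$ determines the laws of $\xi_j$ and all the $Y_{ij}$ up to a common exponential tilting; see Lemma~\ref{L:Tilt}.

\subsection{Curves of genus one}

\begin{definition}\label{d:Curve}
A \emph{curve of genus one} $E$, with its differential $\omega$ and its algebra of \emph{functions}, is one of the following.
\begin{enumerate}
\item A \emph{torus} $\C/\Gamma$, where $\Gamma$ is a lattice, with $\omega=dt$. Its functions are the elliptic functions for $\Gamma$.
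\item A \emph{polygon} of $r\geq1$ Riemann spheres, with $\omega=a\,dt/t$ on each, for a common $a\neq0$. A function is an $r$-tuple of rational functions, finite at $0$ and $\infty$, with $f_k(\infty)=f_{k+1}(0)$ for all $k$ modulo $r$.
\item A \emph{star} of $r\geq1$ Riemann spheres, with $\omega=dt$ on each. A function is an $r$-tuple of rational functions with $f_k(t)=b+b_k/t+O(t^{-2})$ at $\infty$, where $b$ does not depend on $k$ and $\sum_k b_k=0$.
\end{enumerate}
A point $p$ is \emph{smooth} if it is not a pole of $\omega$. For small $u$, we then write $p+u$ for the nearby point with $\int_p^{p+u}\omega=u$.
\end{definition}

These are the minimal curves of arithmetic genus one that appear in \cite{Smyth,LP}. For any function $f$ on $E$, the gluing conditions make the residues of $f\omega$ at the poles of $\omega$ cancel. The residue theorem therefore gives
\begin{equation}\label{ResThm}
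\sum_{p\text{ smooth}}\Res_p(f\omega)=0.
\end{equation}

\subsection{Main result: mechanisms with the same total}

We say that $\tilde X$ is a \emph{tilting} of $X$ if $\P(\tilde X=x)$ is proportional to $\gamma_1^{x_1}\cdots\gamma_N^{x_N}\,\P(X=x)$ for some $\gamma_i>0$.

\begin{theorem}\label{T:Main}
Let two mechanisms have profiles $\phi,\tilde\phi$ and totals $X,\tilde X$. Then $\tilde X$ is a tilting of $X$ if and only if $\{1,\dots,N\}$ has a partition into blocks with the following properties.

For each singleton block $\{j\}$, we have $\phi_j=\tilde\phi_j$. For each other block $S$, there are a curve of genus one, $2|S|$ distinct smooth points $p_j,q_j$ $(j\in S)$, and functions $y_1,\dots,y_N$ on the curve such that
\begin{enumerate}
\item[(i)] for $i\in S$, the only poles of $y_i$ are simple poles at $p_i$ and $q_i$, where $y_i\omega$ has residues $1$ and $-1$;
\item[(ii)] for $i\notin S$, the function $y_i$ is constant;
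\item[(iii)] for all $i$ and all $j\in S$,
\begin{equation}\label{Dual}
\phi_{ij}(u)=y_i(p_j+u),\qquad \tilde\phi_{ij}(u)=y_i(q_j-u).
\end{equation}
\end{enumerate}
If $X$ and $\tilde X$ have the same law and $\phi=\tilde\phi$, then the mechanisms are equal.
\end{theorem}

The theorem gives a test for uniqueness that involves only the founders. For $0<w<1$, let $m$ and $V$ be the mean and variance of the law proportional to $w^k\,\P(\xi_j=k)$. Call $\xi_j$ \emph{exceptional} if, for all such $w$,
\begin{equation}\label{VF}
V=m\sqrt{q(m)},\qquad\text{where $q$ is a fixed polynomial of degree at most }4.
\end{equation}

\begin{corollary}\label{C:Unique}
If at most one of $\xi_1,\dots,\xi_N$ is exceptional, then no other mechanism gives the same law for $X$.
\end{corollary}

Series obtained from \eqref{Dual} need not correspond to non-negative probabilities. However, conditions (i) and (ii) allow us to subtract a constant from each $y_i$, and this is enough to make every real configuration occur.

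\begin{theorem}\label{T:Exist}
Let $\phi,\tilde\phi$ be any matrices that satisfy \eqref{Shape} and are related as in Theorem~\ref{T:Main}. For all sufficiently large $c$, there are subcritical mechanisms with profiles $(\phi_{ij}-c)$ and $(\tilde\phi_{ij}-c)$ whose totals have the same law.

For every $N\geq2$, a torus gives in this way a law on $\Z_+^N$ that has exactly two mechanisms, and their profiles differ in every off-diagonal entry.
\end{theorem}

\begin{remark}
Condition (ii) says that $G_{ij}=A_j^{c_i}$ for $i\notin S$ and $j\in S$. In other words, an outside individual can affect the block only by adding a convolution power of the block's founders. The condition places no restriction on the children that the block sends to singleton blocks.

The proofs use \eqref{Nondeg} throughout. We make no claim when it fails, as it does for a single deterministic ancestor, or for the real-valued processes also treated in \cite{Goodman}.
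\end{remark}

\subsection{Examples}

\begin{example}
In Example~\ref{ex:Chains}, put $\kappa_1=a(1-\beta)/\beta$ and $\kappa_2=b(1-\alpha)/\alpha$. The curve is a star of two spheres, on which
\[
(y_1,y_2)=\Bigl(\frac1t,\,-\frac1{t+\kappa_1}\Bigr)\qquad\text{and}\qquad (y_1,y_2)=\Bigl(-\frac1{t+\kappa_2},\,\frac1t\Bigr),
\]
respectively. Passing from $\phi$ to $\tilde\phi$ exchanges $\kappa_1$ and $\kappa_2$. The two parameter sets given there have $(\kappa_1,\kappa_2)=(8,3)$ and $(3,8)$.
\end{example}

\begin{example}
The problem of computing the law of $X$ from the mechanism is classical \cite{Good,CL}. The inverse problem has been studied in causal inference. Qiao, Xiang, Chen, Cai and Hao \cite{Qiao} consider \eqref{Acyclic} with Poisson $\xi_j$ and Bernoulli $Y_{ij}$. They note that the direction of a single edge cannot be identified, and give graphical conditions under which directions can be. Gao, Cai and Hara \cite{Gao} prove identifiability within acyclic models with Poisson $Y_{ij}$. Bivariate laws that can be written as \eqref{Acyclic} in both orders, such as the negative multinomial, belong to the diagonal exponential families classified in \cite{BarLev}.

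Theorem~\ref{T:Main} assumes neither acyclicity nor a parametric form for the offspring laws. The reversible edge of \cite{Qiao} is Example~\ref{ex:Chains} with $\beta=0$. Its curve is a star of three spheres, obtained by replacing the first sphere above by two that carry $(1/t,0)$ and $(0,-1/t)$. An acyclic mechanism can never produce a torus, because on a torus $\phi_{ij}$ and $\phi_{ji}$ are both non-zero for all $i,j\in S$.
\end{example}

\begin{example}[Elliptic mechanisms]\label{ex:Elliptic}
Let $\Gamma$ be a lattice invariant under complex conjugation, with Weierstrass functions $\sigma$ and $\zeta=\sigma'/\sigma$. Choose real numbers $p_1,q_1,\dots,p_N,q_N$ that are distinct modulo $\Gamma$, with the sums $p_i+q_i$ also distinct modulo $\Gamma$. Take a single block, with
\begin{equation}\label{Zeta}
y_i(t)=\zeta(t-p_i)-\zeta(t-q_i)-c.
\end{equation}
Integrating \eqref{Profile} gives both mechanisms in parametric form. For each of them,
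\[
w\propto e^{-cu}\frac{\sigma(u)}{\sigma(u+p_j-q_j)},\qquad A_j\propto e^{u},
\]
while the offspring laws are given by
\[
G_{ij}\propto e^{cu}\frac{\sigma(u+p_j-q_i)}{\sigma(u+p_j-p_i)},\qquad
\tilde G_{ij}\propto e^{cu}\frac{\sigma(u+p_i-q_j)}{\sigma(u+q_i-q_j)}.
\]
These are the two mechanisms in the last part of Theorem~\ref{T:Exist}.

The founder laws satisfy \eqref{VF}. Variance functions of that form were studied by Letac \cite{Letac} for even $q$. When $q$ is a square, they belong to the cubic class of Letac and Mora \cite{LM}.
\end{example}

\begin{remark}
Equation \eqref{Translation} below shows that the graph of the CGF is locally a vector sum of $N$ curves, that is, a translation hypersurface. Lie and Wirtinger proved, under general position hypotheses, that a hypersurface with two such descriptions comes from an algebraic curve; see Little \cite{Little}. Their theorem suggested Theorem~\ref{T:Main}. We do not use it, since general position can fail when offspring laws vanish or only some types change. Instead we recover the curve from an algebra of Laurent series, an idea familiar from the Krichever correspondence \cite{SW}.
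\end{remark}

\section{Proofs}

We first reduce Theorem~\ref{T:Main} to an identity between residues, and then show that this identity forces a curve of genus one.

\subsection{Conventions for generating functions and tilting}

Products and inequalities between vectors are taken coordinatewise, and $x\cdot y=\sum_ix_iy_i$. For a Laurent series $f(u)$, $\Res f$ is the coefficient of $u^{-1}$. Put
\[
F(z)=\E\bigl(z_1^{X_1}\cdots z_N^{X_N}\bigr),\qquad A(w)=\prod_jA_j(w_j),\qquad G_i(w)=\prod_{j\neq i}G_{ij}(w_j).
\]
Let $w_i(z)$ be the generating function of the family of one type $i$ individual, including itself. Conditioning on the first generation gives the usual equations \cite{Good}
\begin{equation}\label{Good}
F(z)=A(w(z)),\qquad w_i(z)=z_i\,G_i(w(z)).
\end{equation}
Set $u_j=\log(A_j(w_j)/A_j(0))$. By \eqref{Nondeg}, each of $z$, $w$ and $u$ is an analytic coordinate system near $0$, and $z_j=0$ exactly when $u_j=0$. Write $L(z)=\log(F(z)/F(0))$, which is the CGF at $s=\log z$ up to an additive constant. By \eqref{Good} and \eqref{Profile},
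\begin{equation}\label{Translation}
L=\sum_ju_j,\qquad d\log z_i=\sum_j\phi_{ij}(u_j)\,du_j.
\end{equation}

To \emph{tilt a mechanism by} $\lambda\in(0,\infty)^N$ means to replace $A_j(w)$ and $G_{ij}(w)$ by $A_j(\lambda_jw)/A_j(\lambda_j)$ and $G_{ij}(\lambda_jw)/G_{ij}(\lambda_j)$.

\begin{lemma}\label{L:Tilt}
Two mechanisms have the same profile if and only if the second is the first tilted by some $\lambda$. In that case, near $z=0$,
\begin{equation}\label{TiltF}
\tilde F(z)=F(\gamma z)/A(\lambda),\qquad\text{where }\gamma_i=\lambda_i/G_i(\lambda).
\end{equation}
If also $\tilde F=F$, then the mechanisms are equal.
\end{lemma}

\begin{proof}
Integrating \eqref{Profile} determines $w$ as a function of $u$ up to a positive factor. It determines $A_j/A_j(0)$ and $G_{ij}/G_{ij}(0)$ exactly as functions of $u$. This proves the first claim. The vector $\lambda\tilde w(z)$ solves the second equation of \eqref{Good} at $\gamma z$. That equation has a unique small solution, so \eqref{TiltF} follows.

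If $\tilde F=F$, comparing constant and linear terms gives $A(\lambda)=1$ and $\lambda=G(\lambda)$. The iterates of $G$ started from $0$ stay below any non-negative fixed point. They converge to the extinction probabilities, which all equal $1$ because $X$ is finite and every type can be a founder. Hence $\lambda\geq(1,\dots,1)$. Since $A$ is strictly increasing in each coordinate, equality holds.
\end{proof}

\subsection{The CGF at the saddlepoint}

In the variables $z$, equation \eqref{SE} reads $z_i\,\partial_iL(z)=x_i$ for all $i$. Since $\partial_iL(0)>0$, it has a unique small solution $\hat z(x)$ for small $x$. This solution has the form
\begin{equation}\label{zhat}
\hat z_i(x)=x_ie^{h_i(x)},
\end{equation}
with $h_i$ real analytic near $0$. Put $\hat L(x)=L(\hat z(x))$.

\begin{lemma}\label{L:Lhat}
$\tilde X$ is a tilting of $X$ if and only if the two mechanisms have the same function $\hat L$ near $0$.
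\end{lemma}

\begin{proof}
Being a tilting means that $\tilde L(z)=L(\gamma z)$ near $0$, and this does not change $\hat L$. Conversely, the saddlepoint equation and \eqref{zhat} give
\[
d\hat L=\sum_ix_i\,d\log\hat z_i=\sum_idx_i+\sum_ix_i\,dh_i.
\]
Taking the exterior derivative shows that $\partial_jh_i=\partial_ih_j$. Hence $\partial_j\hat L=1+\sum_ix_i\partial_ih_j$. The operator $\sum_ix_i\partial_i$ multiplies each homogeneous term by its degree, so $\hat L$ determines $h_j-h_j(0)$. It therefore determines each $\hat z_j$ up to a positive factor, and so determines $L$ up to a substitution $z\mapsto\gamma z$.
\end{proof}

The next proof begins with the change of variables of \cite[Lemma 9]{Goodman}. It expresses $\hat L$ as a sum of terms that each involve one column of the profile.

\begin{prop}\label{P:Residues}
$\tilde X$ is a tilting of $X$ if and only if
\begin{equation}\label{ResId}
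\sum_{j=1}^N\Res P(\phi_j(u))=\sum_{j=1}^N\Res P(\tilde\phi_j(u))
\end{equation}
for every polynomial $P$ in $N$ variables.
\end{prop}

\begin{proof}
Let $x$ be small, with non-zero coordinates. By \eqref{Translation},
\[
d\Bigl(L-\sum_ix_i\log z_i\Bigr)=\sum_j\bigl(1-x\cdot\phi_j(u_j)\bigr)\,du_j.
\]
So the $u$-coordinates $\hat u_j$ of the saddlepoint solve the separate equations $x\cdot\phi_j(\hat u_j)=1$, and $\hat L(x)=\sum_j\hat u_j$.

Fix a small circle about $u=0$. For small enough $x$ we have $|x\cdot\phi_j|<1$ on this circle. By Rouch\'e's theorem, the analytic function $u(1-x\cdot\phi_j(u))$ has exactly one zero inside it, namely $\hat u_j$. Therefore $\log(1-x\cdot\phi_j(u))-\log(1-\hat u_j/u)$ extends analytically to the disc, and
\begin{equation}\label{uhat}
\hat u_j=-\frac1{2\pi\ii}\oint\log\bigl(1-x\cdot\phi_j(u)\bigr)\,du=\sum_{n\geq1}\frac1n\Res\,(x\cdot\phi_j)^n.
\end{equation}
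Sum over $j$. The Taylor coefficients of $\hat L$ are then fixed non-zero multiples of the left-hand side of \eqref{ResId}, as $P$ runs over the non-constant monomials. Lemma~\ref{L:Lhat} completes the proof.
\end{proof}

\subsection{Algebras of Laurent series with vanishing residue}

Let $\Sigma$ be a finite set with $n\geq2$ elements. Let $W$ be the algebra of families $f=(f_p)_{p\in\Sigma}$ of formal Laurent series in $u$ over $\C$, and let $W_+$ be the subalgebra of families without poles. Write $\rho(f)=\sum_p\Res f_p$. An element of $W$ is \emph{constant} if all its components equal the same complex number.

The following lemma is closely related to the description of pointed curves of genus one in \cite{LP}. We give a direct proof.

\begin{lemma}\label{L:Curve}
Let $R\subset W$ be a subalgebra containing the constants, with
\begin{equation}\label{Full}
R+W_+=\ker\rho.
\end{equation}
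\begin{enumerate}
\item[(a)] If $h\in W_+$ and $\rho(hf)=0$ for all $f\in R$, then $h$ is constant. In particular $R\cap W_+=\C$.
\item[(b)] $\Sigma$ can be identified with a set of smooth points on a curve of genus one, so that every element of $R$ is the family of expansions $f(p+u)$, $p\in\Sigma$, of a function $f$ with no poles outside $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the functional $f\mapsto\rho(hf)$ vanishes on $R+W_+=\ker\rho$, so it equals $c\rho$ for some $c$. The pairing $(f,g)\mapsto\rho(fg)$ is non-degenerate on $W$, so $h=c$. We prove (b) in four steps.

\emph{Step 1: a Riemann surface.} By \eqref{Full}, $R$ realises all principal parts with total residue zero. Choose $y\in R$ with a simple pole at every $p\in\Sigma$. Let $R_k$ be the space of elements of $R$ whose poles have order at most $k$. By (a), $\dim R_k=kn$ for $k\geq1$. For $k\geq2$ the coefficients of $u^{-k}$ are unrestricted, so $R_{k+1}=R_k+yR_k$. Thus $R_2$ generates $R$ as a $\C[y]$-module. This module is torsion-free, and the growth of $\dim R_k$ shows that its rank is $n$.

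The algebra $\C(y)R\subset W$ has no nilpotents and has dimension $n$ over $\C(y)$. It is therefore a product of finite field extensions of $\C(y)$. Equivalently, it is the algebra of meromorphic functions on a compact Riemann surface $C$, with components $C_1,\dots,C_r$, on each of which $y$ is non-constant. The total degree of $y$ is $n$.

Each $p\in\Sigma$ defines a valuation on one of these fields for which $y$ has order $-1$, and hence a simple pole of $y$ on $C$. These points are distinct, since $R$ contains an element whose only pole in $\Sigma$ is a double pole at $p$. So they are all the poles of $y$. We identify them with $\Sigma$; then $u$ is a formal coordinate at each, and every component of $C$ meets $\Sigma$.

Let $\bar R$ be the algebra of meromorphic functions on $C$ with no poles outside $\Sigma$. It is the integral closure of $\C[y]$, and is a finitely generated module of rank $n$. Hence
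\[
\pi(y)\bar R\subset R\subset\bar R
\]
for some non-zero polynomial $\pi$. The elements of $\bar R\cap W_+$ are the locally constant functions, which we denote by $\C^r$. By \eqref{Full},
\begin{equation}\label{Rbar}
\bar R\cap\ker\rho=R+\C^r.
\end{equation}

\emph{Step 2: the differential.} We use Serre duality \cite[Chapter II]{Serre} in the following form. Let $D$ be an effective divisor disjoint from $\Sigma$. Suppose a linear functional on $W$ vanishes on $W_+$ and on all elements of $\bar R$ that vanish on $D$. Then it equals $f\mapsto\sum_{p\in\Sigma}\Res_p(f\omega)$ for a meromorphic differential $\omega$ with poles bounded by $D$.

Apply this to $\rho$, with $D$ the zero divisor of $\pi(y)$. We obtain a differential $\omega$ with $\omega=du$ at every point of $\Sigma$. In particular $u=\int_p\omega$ near $p$, and $\omega$ does not vanish identically on any component.

If $\eta$ is a holomorphic differential on $C$, then $f\mapsto\sum_{p\in\Sigma}\Res_p(f\eta)$ vanishes on $R+W_+$. By \eqref{Full}, $\eta$ is a constant multiple of $\omega$. So if some component has positive genus, then $C$ is connected, its genus is one, and $\omega$ is holomorphic. In this case $(C,\omega)$ is a torus and (b) holds. From now on, suppose that every $C_k$ is a sphere.

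\emph{Step 3: $\omega$ has two poles on each sphere.} Consider the form $\rho(fg)$ on the elements of $\bar R$ supported on $C_k$. By the residue theorem it is minus the sum of the residues of $fg\omega$ at the poles of $\omega$. Finite Taylor expansions at these poles can be prescribed freely, so the rank of the form is the number of poles of $\omega$ on $C_k$, counted with multiplicity.

If $\rho(f)=\rho(g)=0$, then \eqref{Rbar} gives $c,c'\in\C^r$ with $f+c,\,g+c'\in R$. Consequently
\[
\rho(fg)=\rho\bigl((f+c)(g+c')\bigr)=0.
\]
The form thus vanishes on a subspace of codimension at most one, so its rank is at most two. A non-zero differential on a sphere has at least two poles. Hence, in a suitable coordinate, $\omega$ is either $a_k\,dt/t$ or $dt$ on $C_k$. Let $r_1$ and $r_2$ be the numbers of spheres of these two kinds.

\emph{Step 4: gluing.} Let $J$ be the ideal of $f\in\bar R$ such that $f\omega$ has no poles outside $\Sigma$. Then $\rho(J)=0$ and $\dim\bar R/J=2r$. For $f\in J$, choose $c\in\C^r$ with $f+c\in R$. For all $g\in R$ we have $\rho(cg)=\rho((f+c)g)-\rho(fg)=0$, so $c$ is constant by (a). Therefore $J\subset R$. By Step 3, $\rho$ does not vanish on $\bar R$, so \eqref{Rbar} and (a) give $\dim\bar R/R=r$. Hence $\dim R/J=r$.

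Call two poles of $\omega$ equivalent if each $f\in R$ takes the same value at both, and let $v$ be the number of classes. Evaluation maps $R/J$ onto $\C^v$. An element of the kernel is nilpotent and is determined by its derivatives at the $r_2$ double poles. These derivatives satisfy the linear relation $\rho=0$, which is non-trivial if $r_2>0$. So
\begin{equation}\label{Count}
r_1+r_2\leq v+\max(r_2-1,0).
\end{equation}
Idempotents lift modulo nilpotents, so $R/J$ contains the indicator of each class, with zero derivative at the double poles. Applying $\rho$ shows that the residues of $\omega$ sum to zero over each class.

Form a graph whose vertices are the classes and whose edges are the $r_1$ spheres with two simple poles. It is connected, since otherwise $R$ would contain a non-constant element of $\C^r$.

If $r_1=0$, there is just one class. Each $f\in R$ then has a common value at the points $t=\infty$, and its coefficients of $1/t$ there sum to $\rho(f)=0$. We obtain a star.

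If $r_1>0$, every vertex has degree at least two, because a single non-zero residue cannot sum to zero. Thus $v\leq r_1$, and \eqref{Count} forces $r_2=0$ and $v=r_1$. The graph is a cycle. The residues of $\omega$ are opposite at the two poles on each sphere, and also at the two poles in each class. We obtain a polygon.
\end{proof}

\subsection{Proofs of Theorem~\ref{T:Main} and Corollary~\ref{C:Unique}}

\begin{proof}[Proof of Theorem~\ref{T:Main}]
The last assertion is contained in Lemma~\ref{L:Tilt}.

Suppose the partition exists. A singleton block contributes equally to both sides of \eqref{ResId}. For any other block $S$, apply \eqref{ResThm} to $f=P(y_1,\dots,y_N)$. By \eqref{Dual}, the residue at $p_j$ is $\Res P(\phi_j)$ and the residue at $q_j$ is $-\Res P(\tilde\phi_j)$. So $S$ also contributes equally to both sides, and Proposition~\ref{P:Residues} applies.

Conversely, assume \eqref{ResId}. Introduce $2N$ symbols $p_j,q_j$. Let $y_i$ be the family of Laurent series with component $\phi_{ij}(u)$ at $p_j$ and component $\tilde\phi_{ij}(-u)$ at $q_j$. Its only poles are simple, at $p_i$ and $q_i$, with residues $1$ and $-1$. With $\rho$ the sum of all $2N$ residues, \eqref{ResId} becomes
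\begin{equation}\label{RhoZero}
\rho(P(y_1,\dots,y_N))=0\qquad\text{for all }P.
\end{equation}

Taking $P=y_j^n$ gives $\Res\phi_{jj}^n=\Res\tilde\phi_{jj}^n$ for all $n$. By \eqref{uhat}, these numbers determine the inverse function of $1/\phi_{jj}$. Hence
\begin{equation}\label{Diagonal}
\phi_{jj}=\tilde\phi_{jj}\qquad\text{for all }j.
\end{equation}

For $i\neq j$, put $\delta_{ij}=y_j(p_i)-y_j(q_i)$, where the values are those at $u=0$. Taking $P=y_iy_j$ gives $\delta_{ij}=-\delta_{ji}$. Join $i$ and $j$ when $\delta_{ij}\neq0$, and let the blocks be the connected components of this graph.

Fix a block $S$. Let $\Sigma=\{p_j,q_j:j\in S\}$, and let $\rho_S$ be the sum of the residues over $\Sigma$. Let $f$ be a polynomial in $(y_i)_{i\in S}$. It has no poles outside $\Sigma$. Moreover $f(p_k)=f(q_k)$ for $k\notin S$, since $\delta_{ki}=0$ for all $i\in S$. So \eqref{RhoZero} gives
\begin{equation}\label{Block}
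\rho_S(f)=0,\qquad \rho_S(y_kf)=0\quad\text{for }k\notin S.
\end{equation}

If $S=\{j\}$, then \eqref{Diagonal} and \eqref{Block} give $\Res\,(\phi_{kj}-\tilde\phi_{kj})\phi_{jj}^n=0$ for all $n$ and all $k\neq j$. If $\phi_{kj}-\tilde\phi_{kj}$ vanished to a finite order $\ell\geq0$, the choice $n=\ell+1$ would give a contradiction. So $\phi_j=\tilde\phi_j$.

Now let $|S|\geq2$, and let $R$ be the algebra of all such polynomials $f$, restricted to $\Sigma$. We verify \eqref{Full}. The inclusion $R+W_+\subset\ker\rho_S$ follows from \eqref{Block}. For the reverse inclusion, let $i\in S$, let $j$ be a neighbour of $i$, and let $n\geq2$. The elements
\[
y_i^n\bigl(y_j-y_j(q_i)\bigr)\qquad\text{and}\qquad y_i^n\bigl(y_j-y_j(p_i)\bigr)
\]
have a pole of order exactly $n$ at $p_i$ and at $q_i$, respectively. All their other poles have lower order. By subtracting multiples of such elements, we can reduce any member of $\ker\rho_S$ to one with only simple poles.

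The element $y_i$ has residues $1,-1$ at $p_i,q_i$. For neighbours $i,j$, the element
\[
\bigl(y_i-y_i(q_j)\bigr)\bigl(y_j-y_j(q_i)\bigr)
\]
has simple poles at $p_i,p_j$ with residues $\delta_{ij},-\delta_{ij}$, and no other poles. Since $S$ is connected, these residue vectors span all vectors on $\Sigma$ with sum zero. This proves \eqref{Full}.

Lemma~\ref{L:Curve}(b) now provides the curve and the functions $y_i$ for $i\in S$. By \eqref{Block} and Lemma~\ref{L:Curve}(a), $y_k$ is constant on $\Sigma$ for each $k\notin S$. Thus (i)--(iii) hold.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:Unique}]
By Theorem~\ref{T:Main}, a second mechanism would give a block $S$ with $|S|\geq2$. It suffices to show that $\xi_j$ is exceptional for every $j\in S$.

Since $\phi_{jj}$ has a simple pole, there is a quartic polynomial $\pi$ such that $(\phi_{jj}')^2-\pi(\phi_{jj})$ is analytic and vanishes at $0$. Consider $(dy_j/\omega)^2-\pi(y_j)$ on the torus or sphere containing $p_j$. As $\omega$ has no zeros, this function can have poles only at $p_j$ and, if it lies on the same component, $q_j$. By \eqref{Dual} and \eqref{Diagonal} it vanishes at these points. It is therefore identically zero, and $(\phi_{jj}')^2=\pi(\phi_{jj})$.

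The tilted mean and variance are $m=w\,du/dw=1/\phi_{jj}$ and $V=w\,dm/dw=-m^3\phi_{jj}'$. Hence $V^2=m^2\cdot m^4\pi(1/m)$. This is \eqref{VF} for small $w$, and it extends to $0<w<1$ by analyticity.
\end{proof}

\subsection{Proof of Theorem~\ref{T:Exist}}

Positivity follows from a saddlepoint estimate that is uniform in the index of the coefficient.

\begin{lemma}\label{L:Positive}
Let $b$ and $g$ be real power series, convergent near $0$ and vanishing at $0$. Define $v(w)$ near $0$ by $w=v\exp(-v-b(\epsilon v))$. For all sufficiently small $\epsilon>0$, the coefficient of $w^n$ in $v(w)+g(\epsilon v(w))$ is positive for every $n\geq1$.
\end{lemma}

\begin{proof}
By Lagrange inversion, $n$ times this coefficient is the coefficient of $v^{n-1}$ in
\[
\bigl(1+\epsilon g'(\epsilon v)\bigr)\exp\bigl(nv+nb(\epsilon v)\bigr).
\]
For fixed $n$, this tends to $n^{n-1}/(n-1)!>0$ as $\epsilon\to0$. If the lemma failed, there would therefore be a sequence of non-positive coefficients with $\epsilon\to0$ and $n\to\infty$.

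Let $r=r_\epsilon\to1$ be the real solution of $r(1+\epsilon b'(\epsilon r))=1$ near $1$, and put $v=re^{\ii\theta}$. By Cauchy's formula, the coefficient is a positive multiple of
\begin{equation}\label{Integral}
\sqrt n\int_{-\pi}^{\pi}v\bigl(1+\epsilon g'(\epsilon v)\bigr)e^{n\Psi_\epsilon(\theta)}\,d\theta,
\qquad \Psi_\epsilon(\theta)=v+b(\epsilon v)-r-b(\epsilon r)-\ii\theta.
\end{equation}
Here $\Psi_\epsilon(0)=\Psi_\epsilon'(0)=0$, and $\Psi_\epsilon''(\theta)\to-e^{\ii\theta}$ uniformly. So
\[
\Psi_\epsilon(\theta)=e^{\ii\theta}-1-\ii\theta+o(1)\,\theta^2
\]
uniformly on $[-\pi,\pi]$ as $\epsilon\to0$. In particular $\operatorname{Re}\Psi_\epsilon(\theta)\leq-\theta^2/6$ for small $\epsilon$. Substitute $\theta=t/\sqrt n$. By dominated convergence, \eqref{Integral} tends to $\int e^{-t^2/2}\,dt>0$ along the sequence, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Exist}]
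Fix $j$. Write $\phi_{jj}=1/u-b'(u)$ and $\phi_{ij}=-g_i'(u)$ for $i\neq j$, where $b(0)=g_i(0)=0$. Put $\epsilon=1/c$ and $v=cu$, define $w$ as in Lemma~\ref{L:Positive}, and set
\[
A_j(w)=\exp(\epsilon v),\qquad G_{ij}(w)=\exp\bigl(v+g_i(\epsilon v)\bigr).
\]
For large $c$, the lemma applied to $g=0$ and to each $g_i$ shows that these series have positive coefficients. They converge near $0$. Replace them by $A_j(\lambda w)/A_j(\lambda)$ and $G_{ij}(\lambda w)/G_{ij}(\lambda)$ with $\lambda>0$ small. Doing this for every $j$ gives a subcritical mechanism, and by \eqref{Profile} its profile is $(\phi_{ij}-c)$. Construct a second mechanism from $\tilde\phi$ in the same way.

The new profiles are still related as in Theorem~\ref{T:Main}. Hence $\tilde F(z)/\tilde F(0)=F(\gamma z)/F(0)$ for some $\gamma$. Choose a small vector $z^*$ with positive entries. Tilt the first mechanism by $w(\gamma z^*)$ and the second by $\tilde w(z^*)$. This preserves the profiles and does not increase any offspring mean. By \eqref{Good} and \eqref{TiltF}, both totals now have generating function $\tilde F(z^*z)/\tilde F(z^*)$. This proves the first part.

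For the second part, let $\phi,\tilde\phi$ now denote the profiles given by \eqref{Zeta} and \eqref{Dual} with $c$ large, and take the two mechanisms just constructed. The poles of $y_i$ with residue $1$ form the set $p_i+\Gamma$, so the periods of $y_i$ are exactly $\Gamma$. Since $\zeta$ is odd, $y_i(p_i+q_i-t)=y_i(t)$. Therefore
\[
\tilde\phi_{ij}(u)=y_i(p_i+q_i-q_j+u).
\]
This equals $\phi_{ij}(u)=y_i(p_j+u)$ only if $p_i+q_i\equiv p_j+q_j$ modulo $\Gamma$, that is, only if $i=j$.

Finally, let any mechanism with the same law have profile $\phi^*\neq\phi$, and apply Theorem~\ref{T:Main} to $\phi$ and $\phi^*$. There is a block with at least two elements. No entry of $\phi$ is constant, so by (ii) this block contains every type. The function $\phi_{11}$ continues to a non-constant elliptic function, so it is not a rational function of $u$ or of any $e^{u/a}$. The curve of the block is therefore a torus.

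Denote its points and functions by $p_j^*,q_j^*,y_i^*$. Lift them to $\C$ and translate so that $p_1^*=p_1$. The first column of $\phi$ then shows that $y_i^*=y_i$ for all $i$. The point $q_j^*$ is a pole of $y_j$ with residue $-1$, so $q_j^*\in q_j+\Gamma$. By \eqref{Dual}, $\phi^*=\tilde\phi$. Thus only two profiles are possible, and by Lemma~\ref{L:Tilt} each belongs to exactly one mechanism with the given law.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BarLev}
S.~K. Bar-Lev, D.~Bshouty, P.~Enis, G.~Letac, I-L. Lu, and D.~Richards.
The diagonal multivariate natural exponential families and their classification.
\emph{J. Theoret. Probab.}, 7:883--929, 1994.

\bibitem{CL}
L.~Chaumont and R.~Liu.
Coding multitype branching forests: application to the law of the total progeny of branching forest and to enumerations.
arXiv:1302.0195, 2013.

\bibitem{Gao}
P.~Gao, M.~Cai, and H.~Hara.
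Causal DAG identification for count data via Poisson thinning structural equation models.
arXiv:2609.06098, 2026.

\bibitem{Good}
I.~J. Good.
Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes.
\emph{Proc. Cambridge Philos. Soc.}, 56:367--380, 1960.

\bibitem{Goodman}
J.~Goodman.
The saddlepoint approximation factors over sample paths of recursively compounded processes.
arXiv:2406.13182, 2024.

\bibitem{LP}
Y.~Lekili and A.~Polishchuk.
A modular compactification of $\mathcal M_{1,n}$ from $A_\infty$-structures.
\emph{J. Reine Angew. Math.}, 755:151--189, 2019.

\bibitem{Letac}
G.~Letac.
Associated natural exponential families and elliptic functions.
In \emph{The Fascination of Probability, Statistics and their Applications}. Springer, 2016.

\bibitem{LM}
G.~Letac and M.~Mora.
Natural real exponential families with cubic variance functions.
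\emph{Ann. Statist.}, 18:1--37, 1990.

\bibitem{Little}
J.~B. Little.
Translation manifolds and the converse of Abel's theorem.
\emph{Compositio Math.}, 49:147--171, 1983.

\bibitem{Qiao}
J.~Qiao, Y.~Xiang, Z.~Chen, R.~Cai, and Z.~Hao.
Causal discovery from Poisson branching structural causal model using high-order cumulant with path analysis.
arXiv:2403.16523, 2024.

\bibitem{SW}
G.~Segal and G.~Wilson.
Loop groups and equations of KdV type.
\emph{Publ. Math. IH\'ES}, 61:5--65, 1985.

\bibitem{Serre}
J.-P. Serre.
\emph{Algebraic Groups and Class Fields}.
Springer, 1988.

\bibitem{Smyth}
D.~I. Smyth.
Modular compactifications of the space of pointed elliptic curves I.
\emph{Compositio Math.}, 147:877--913, 2011.

\end{thebibliography}
\end{document}
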